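# Strategy evolution on dynamic networks with memory and mutation

Claude

*Autonomous unpublished manuscript*

## Abstract

A formula of Su, McAvoy and Plotkin decides whether weak selection favors cooperation on a changing network, provided that the network follows a finite Markov chain and strategies never mutate. Here we remove both restrictions. We study the donation game under death-birth updating in a population of fixed size $N\ge3$, whose network is an exogenous stationary process with bounded weights. Suppose first that there is no mutation and that neutral absorption is certain. If nonzero weights are bounded away from zero, the formula extends to every such process, with a second-order error bound that does not depend on the switching law. For general weights, it holds whenever the logarithm of the neutral absorption time has a finite moment of order $N-2$. This order is optimal: when the benefit exceeds the cost, we construct a process, using self-loops, that has all lower moments and whose fixation probability has no first-order expansion. Finally, with symmetric mutation at any positive rate, we obtain the selection condition with no moment assumption, and with an error bound that grows only polylogarithmically in the inverse mutation rate.

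## 1 Introduction

The fate of a cooperative trait depends on who meets whom. On a static network, this dependence is well understood under weak selection. The rule $b/c>d$ for networks of degree $d$ [1,2] has been extended to all weighted networks [3] and to general replacement rules [4]. The effect of recurrent mutation on static networks can also be calculated [5].

Real contacts change over time, and this can alter the outcome of selection [6]. Su, McAvoy and Plotkin [7] derived an exact selection condition for a population that moves among finitely many networks according to a Markov chain. Their analysis excludes mutation, which they left for future work. Related studies treat growing networks [8], constant selection on alternating networks [9], temporal interactions on a fixed replacement network [10], temporal learning networks [11], and changing games on a fixed network [12]. To our knowledge, no selection condition has been proved for general stationary changes in the network along which strategies spread.

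Such changes are common. Waiting times between human contacts, for example, have heavy tails [13], which a finite Markov chain cannot produce. Heavy tails also obstruct the usual analysis, because mean coalescence times and mean absorption times can be infinite. It is then unclear whether fixation probabilities can be expanded in the selection intensity at all.

The difficulty resembles one in the theory of computation. A machine with a few states and time-varying rules can detect an arbitrarily small bias in a coin [14]. With $w$ states and $n$ tosses, however, it cannot detect a bias much smaller than $(\log n)^{-(w-2)}$. This bound is due to Steinberger [16], building on Brody and Verbin [15], and was extended to history-dependent biases by Cohen, Ganor and Raz [17]. We borrow two ideas from this literature: nested tests for long runs amplify a bias, and freezing part of the randomness removes states. A population has $2^N$ configurations, so the analogy suggests the exponent $2^N-2$. By counting ancestral lineages instead, we find that the correct exponent is $N-2$.

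In this paper, we extend the condition of Ref. [7] to stationary network processes and to all rates of symmetric mutation. Without mutation, we assume certain absorption together with either a lower bound on nonzero weights or a logarithmic moment of the absorption time. We then show that the order of this moment cannot be lowered.

## 2 Results

### 2.1 Model overview

The population has $N\ge3$ nodes. Step $t\in\mathbb Z$ leads from time $t$ to time $t+1$ and takes place on an undirected network with weights $w_{ij}(t)\in[0,1]$. Any other upper bound on the weights can be absorbed into the selection intensity. Networks may be disconnected and may have self-loops. The sequence $\omega=(w(t))_{t\in\mathbb Z}$ is random and *stationary*: its law is invariant under shifts of time. It is also exogenous, meaning that $\omega$ is drawn first and strategies then evolve on it.

Let $x_i=1$ if node $i$ cooperates ($C$) and $x_i=0$ if it defects ($D$). For a benefit $b$ and a cost $c>0$, payoff and fecundity are

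$$u_i(x)=\sum_j w_{ij}(bx_j-cx_i),\qquad F_i=1+\delta u_i. \tag{1}$$

We have $|u_i|\le U:=N(|b|+c)$, and we take $0\le\delta\le\delta_0:=1/(2U)$.

Put $p_{ij}=w_{ij}/\sum_kw_{ik}$. For an isolated node, put $p_{ii}=1$ and $p_{ij}=0$ for $j\ne i$. In each step, a uniformly chosen node $i$ copies node $j$ with probability proportional to $p_{ij}F_j$. With probability $\mu\in[0,1]$, it instead mutates and becomes $C$ or $D$ with equal chances.

When $\mu=0$, we place a single mutant at a uniformly chosen node at time $0$. We write $\rho_C$ and $\rho_D$ for the fixation probabilities of the two kinds of mutant, averaged over $\omega$. We write $T$ for the time at which the mutant fixes or disappears under neutral drift ($\delta=0$).

### 2.2 Selection condition for stationary networks

The condition involves two neutral quantities, both defined conditionally on $\omega$.

The first is the reproductive value $\pi_i(t)$, which depends on the networks from step $t$ onward. For $\mu=0$, it is the probability that the descendants of node $i$ at time $t$ take over. For $\mu>0$, it is $\frac\mu N\sum_{s\ge t}v_i(t,s)$. Here $v_i(t,s)$ is the expected fraction of the population at time $s$ that descends without mutation from node $i$ at time $t$.

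The second is the coalescence time $\tau_{jk}(t)$, which depends on the networks before step $t$. Looking backward from time $t$, $N\tau_{jk}(t)$ is the expected number of steps until the lineages of $j$ and $k$ meet or one of them encounters a mutation.

Thus $\tau_{jj}=0$, and a one-step analysis gives

$$
\begin{aligned}
\pi_i(t)&=\frac{\mu}{N^2}+\Big(1-\frac1N\Big)\pi_i(t+1)+\frac{1-\mu}N\sum_jp_{ji}(t)\pi_j(t+1),\\
\tau_{jk}(t+1)&=\frac1N+\Big(1-\frac2N\Big)\tau_{jk}(t)+\frac{1-\mu}N\sum_l\big(p_{jl}(t)\tau_{lk}(t)+p_{kl}(t)\tau_{jl}(t)\big)\quad(j\ne k).
\end{aligned}\tag{2}
$$

With $p$, $w$ and $\tau$ evaluated at time $0$, define

$$
\mathcal B_\mu=\mathbb E\sum_{i,j,k,l}\pi_i(1)\,p_{ij}p_{ik}w_{kl}\,(\tau_{jl}-\tau_{kl}),\qquad
\mathcal C_\mu=\mathbb E\sum_{i,j,k,l}\pi_i(1)\,p_{ij}p_{ik}w_{kl}\,\tau_{jk}. \tag{3}
$$

In these sums, $j$ and $k$ compete to replace $i$. The past networks determine how closely the competitors are related, and the future networks determine what site $i$ is worth. When the network has memory these two factors are correlated, so they must be averaged together.

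**Theorem 1.** *Let $\mu=0$, let $\omega$ be stationary, and let $T<\infty$ almost surely. Assume one of the following:*

*(a) every nonzero weight is at least some constant $w_{\min}>0$;*

*(b) $\mathbb E[\log^{N-2}(1+T)]<\infty$.*

*Then the expectations in Equation 3 converge absolutely, and as $\delta\downarrow0$,*

$$\rho_C=\frac1N+\frac\delta N(b\mathcal B_0-c\,\mathcal C_0)+o(\delta),\qquad \rho_D=\frac1N-\frac\delta N(b\mathcal B_0-c\,\mathcal C_0)+o(\delta). \tag{4}$$

*Under (a), both errors are at most $K\delta^2$ in absolute value for all $\delta\le\delta_0$, where $K$ depends only on $N$, $b$, $c$ and $w_{\min}$.*

Under these hypotheses, weak selection favors cooperation if

$$b\mathcal B_0>c\,\mathcal C_0, \tag{5}$$

and it favors defection if the inequality is reversed.

Any finite list of networks satisfies (a). For Markov transitions, Equation 5 becomes the main result of Ref. [7] (see Methods). Even in that case the theorem adds an error bound that is independent of the number of networks and of their transition rates.

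The theorem also covers bursty switching. Suppose that two disconnected networks with a connected union alternate, and that the holding times are independent and identically distributed with finite mean and infinite variance. Absorption is certain, because runs of long holding periods recur. The time since the last switch has infinite mean, so $\mathbb E\tau_{jk}=\infty$ for some pairs of nodes. Nevertheless, (a) applies. Hypothesis (b) allows edges to fade to arbitrarily small weights. It holds whenever $\mathbb P(T>n)=O(n^{-a})$ for some $a>0$, however small.

### 2.3 How fading edges can amplify weak selection

The exponent in (b) is the best possible for every population size.

**Theorem 2.** *Let $N\ge3$, $b>c>0$ and $\mu=0$. There is a stationary ergodic network process, with self-loops and arbitrarily small weights, such that $\mathbb E[\log^r(1+T)]<\infty$ for all $0<r<N-2$ and*

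$$\limsup_{\delta\downarrow0}\frac{\rho_C-1/N}{\delta}=\infty .$$

The mechanism needs only three nodes. A source passes its strategy to a messenger. The messenger is then exposed to a target for a long time, after which the target copies the messenger. The source's strategy rarely survives this exposure, but a slight advantage in each step compounds. After many rounds, a cooperating source is appreciably more likely to have converted the target than a defecting source.

Each additional node allows one more level of this procedure. With $N-2$ levels, a schedule of at most $\exp(K\delta^{-1/(N-2)})$ steps raises the fixation probability by an amount that does not vanish with $\delta$.

### 2.4 Selection condition with mutation

For $\mu>0$ the population forgets its initial state. Let $\bar x$ be the equilibrium frequency of cooperators, averaged over $\omega$.

**Theorem 3.** *For every stationary $\omega$, every $0<\mu\le1$ and every $\delta\le\delta_0$,*

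$$\Big|\bar x-\frac12-\frac{\delta(1-\mu)}2\,(b\mathcal B_\mu-c\,\mathcal C_\mu)\Big|\le K\delta^2\log^{2N-4}(2/\mu), \tag{6}$$

*where $K$ depends only on $N$, $b$ and $c$. Under hypothesis (a), the logarithmic factor can be omitted, with $K$ depending also on $w_{\min}$.*

Thus, for $0<\mu<1$, cooperators outnumber defectors on average under weak selection if $b\mathcal B_\mu>c\,\mathcal C_\mu$. For Markov transitions among $L$ networks, this condition can be evaluated by solving linear systems of size $O(LN^2)$ (see Methods).

## 3 Discussion

A single pair of coefficients governs weak selection on stationary dynamic networks, with or without mutation. Long delays do little harm to this description. Whatever the sequence of networks, the effect of selection over $n$ steps is at most of order $\delta(\log n)^{N-2}$, and it is of order $\delta$ when nonzero weights are bounded below. A failure of the expansion therefore requires both fading edges and an absorption time with an extremely heavy tail.

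Our results concern a fixed population size. The constants grow rapidly with $N$, and we have not optimized them. The example in Theorem 2 uses self-loops, so a smaller exponent might suffice for networks without them. We have also kept to death-birth updating and to exogenous changes. Networks that respond to the strategies of their members are not covered.

## 4 Methods

### 4.1 Analysis of weak selection

Here we collect the one-step calculations. The estimates that allow them to be summed over time are proved in the Supplementary Information. The letter $K$ denotes constants that depend only on $N$, $b$ and $c$, and on $w_{\min}$ when (a) is assumed.

Fix a sequence of networks. Let $X_t$ be the configuration at time $t$, and let $\mathbb E_\delta$ denote expectation at intensity $\delta$. Let $A_t^\delta$ be the transition matrix of step $t$ without mutation. Write $A_t=A_t^0$, and let $A_t'$ be the derivative at $\delta=0$.

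If node $i$ is chosen, it becomes a cooperator with a probability $y_i^\delta$. Its neutral value is $y_i=\sum_jp_{ij}x_j$, and

$$y_i^\delta-y_i=\frac{\delta\sum_{j,k}p_{ij}p_{ik}(x_k-x_j)u_k}{1+\delta\sum_kp_{ik}u_k}. \tag{7}$$

The sum in the numerator has absolute value at most $2Uy_i(1-y_i)$.

For a function $g$ of the configuration, let $\partial_ig(x)$ be its value with $x_i$ set to $1$ minus its value with $x_i$ set to $0$. Define

$$\Gamma_tg(x)=\frac1N\sum_iy_i(1-y_i)\,|\partial_ig(x)|.$$

This vanishes at the two monomorphic configurations. Since $(A_t^\delta-A_t)g=\frac1N\sum_i(y_i^\delta-y_i)\partial_ig$, Equation 7 gives, with $\kappa=4U(1+U)$,

$$|(A^\delta_t-A_t)g|\le\kappa\delta\,\Gamma_tg,\qquad |A_t'g|\le\kappa\,\Gamma_tg,\qquad |(A_t^\delta-A_t-\delta A_t')g|\le\kappa\delta^2\,\Gamma_tg. \tag{8}$$

If functions $g_t$ and $\psi_t$ satisfy $g_t=\psi_t+A_tg_{t+1}$, then telescoping along the mutation-free process from a fixed $X_0$ gives

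$$\mathbb E_\delta\Big[g_n(X_n)+\sum_{t<n}\psi_t(X_t)\Big]=g_0(X_0)+\mathbb E_\delta\sum_{t<n}(A_t^\delta-A_t)g_{t+1}(X_t). \tag{9}$$

The main task is therefore to bound sums of $\Gamma_tg_{t+1}(X_t)$.

Finally, let $g(x)=\text{const}+\sum_iv_ix_i$ with $v_i\ge0$. Let $x$ be a random configuration whose coordinates have equal means, and put $d_{jk}=\mathbb P(x_j\ne x_k)$. The identity $2x_kx_l=x_k+x_l-|x_k-x_l|$ yields

$$
\begin{aligned}
\mathbb E\,A_t'g(x)&=\frac1{2N}\sum_{i,j,k,l}v_i\,p_{ij}p_{ik}w_{kl}\big[b(d_{jl}-d_{kl})-c\,d_{jk}\big],\\
\mathbb E\,\Gamma_tg(x)&=\frac1{2N}\sum_{i,j,k}v_i\,p_{ij}p_{ik}\,d_{jk}.
\end{aligned}\tag{10}
$$

### 4.2 Markov transitions

Let the network follow an irreducible chain $(q_{\beta\gamma})$ on $L$ states, with stationary law $\upsilon$ and time reversal $\tilde q_{\beta\gamma}=\upsilon(\gamma)q_{\gamma\beta}/\upsilon(\beta)$. Let $\pi^{[\beta]}$ and $\tau^{[\beta]}$ be the means of $\pi(0)$ and $\tau(0)$ given that step $0$ uses network $\beta$. Past and future are independent given the present network. Equation 2 therefore gives $\tau_{jj}^{[\beta]}=0$ and

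$$
\begin{aligned}
\pi_i^{[\beta]}&=\frac\mu{N^2}+\sum_\gamma q_{\beta\gamma}\Big[\Big(1-\frac1N\Big)\pi_i^{[\gamma]}+\frac{1-\mu}N\sum_jp_{ji}^{[\beta]}\pi_j^{[\gamma]}\Big],\\
\tau_{jk}^{[\beta]}&=\frac1N+\sum_\gamma\tilde q_{\beta\gamma}\Big[\Big(1-\frac2N\Big)\tau_{jk}^{[\gamma]}+\frac{1-\mu}N\sum_l\big(p_{jl}^{[\gamma]}\tau_{lk}^{[\gamma]}+p_{kl}^{[\gamma]}\tau_{jl}^{[\gamma]}\big)\Big]\quad(j\ne k).
\end{aligned}\tag{11}
$$

For $\mu>0$, the right-hand sides are contractions in the norms $\max_\beta\sum_i|\cdot|$ and $\max_{\beta,j,k}|\cdot|$, respectively, so the solutions are unique.

By the same conditional independence, Equation 3 becomes an average over $\beta\sim\upsilon$, with $\pi_i(1)$ replaced by $\sum_\gamma q_{\beta\gamma}\pi_i^{[\gamma]}$ and $\tau$ replaced by $\tau^{[\beta]}$. For $\mu=0$, our Equation 5 is then Equation 3 of Ref. [7], whose Fixation Axiom ensures that $T<\infty$ almost surely.

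# Supplementary Information

## SI.1 Martingales generated by copying

A *copying map* is a random map between finite sets whose values at different points are independent. Deterministic maps are included.

Write $[k]=\{1,\dots,k\}$. A *$k$-system* consists of a fixed $X_0\in\{0,1\}^k$ and finitely many independent *blocks* $(\alpha_s,H_s)$, where:

- $\alpha_s:[k]\to[k]$ has the law of a composition of independent copying maps, with arbitrary finite intermediate sets;
- $H_s\subseteq\{0,1\}^k$ is a random set, which may depend on $\alpha_s$ in any way.

Set $X_s=X_{s-1}\circ\alpha_s$, and say that block $s$ has a *hit* if $X_{s-1}\in H_s$. Let $Z$ be the indicator that some block has a hit. Let $\mathcal F_s$ be generated by the first $s$ blocks, and put $M_s=\mathbb E[Z\mid\mathcal F_s]$. Define $V(k,r)$ as the supremum of $\sum_s\mathbb E|M_s-M_{s-1}|$ over all $k$-systems with at most $r$ blocks.

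**Lemma 1.** *Let $q_s$ be the probability that $\alpha_s$ is not a bijection. There is a deterministic map $\sigma_s$ with $\mathbb P(\alpha_s\ne\sigma_s)\le(k+2)q_s$.*

*Proof.* Follow the $k$ points through the successive copying maps. They move independently until two of them meet. Let $Y$ be the map obtained by sending each point through its own independent copy of the maps. We can couple $Y$ with $\alpha_s$ so that they agree whenever $\alpha_s$ is a bijection. Thus $\mathbb P(Y\ne\alpha_s)\le q_s$, and $Y$ fails to be a bijection with probability at most $q_s$.

Let $Y'$ be an independent copy of $Y$. If $Y$ is a bijection and $Y'(i)\ne Y(i)$, then replacing $Y(i)$ by $Y'(i)$ destroys bijectivity. For each $i$, this modified map has the law of $Y$. Hence $\mathbb P(Y\ne Y')\le(k+1)q_s$. Some value $\sigma_s$ of $Y'$ therefore satisfies $\mathbb P(Y\ne\sigma_s)\le(k+1)q_s$. ∎

The next proof adapts the collision and restriction method of Refs. [15,16]. Each round removes one lineage, and so halves the number of configurations.

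**Lemma 2.** *For $k\ge2$ and $r\ge1$, we have $V(k,r)\le K_k\log^{k-2}(2r)$, where $K_k$ depends only on $k$.*

*Proof.* Let $M_s^*=1$ if a hit occurs before block $s$. Otherwise, let $M^*_s$ be the probability of a hit after block $s$, starting from $X_{s-1}\circ\sigma_s$. This variable is $\mathcal F_{s-1}$-measurable, and $M_s=M_s^*$ outside the event

$$D_s=\{\alpha_s\ne\sigma_s\}\cup\{\text{the first hit is in block }s\}.$$

*Two lineages.* We have $\mathbb E|M_s-M_{s-1}|\le2\,\mathbb P(M_s\ne M_s^*)$. When $k=2$, a non-bijective map makes the configuration constant, after which the maps have no effect. By Lemma 1,

$$\sum_s\mathbb E|M_s-M_{s-1}|\le2\Big(1+\sum_s4q_s\prod_{j<s}(1-q_j)\Big)\le10.$$

*Variation within an interval.* Let $k\ge3$ and $\Lambda=2\log(2r)$. Split the blocks greedily into consecutive intervals $I_1,\dots,I_J$. Each interval has $\sum q_s\in[\Lambda,\Lambda+1)$, except that the last may have a smaller sum. Let $\Delta_I$ be the net change of $M$ across an interval $I$. We claim that

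$$\sum_{s\in I}\mathbb E|M_s-M_{s-1}|\le K_k\Lambda\,\mathbb E|\Delta_I|+4re^{-\Lambda}. \tag{SI.1}$$

Let $\epsilon_s$ be the sign of $M_s-M_{s-1}$, and set $S=\sum_{s\in I}(\epsilon_s-\mathbb E[\epsilon_s\mid\mathcal F_{s-1}])$. By orthogonality of martingale differences, the left side of Equation SI.1 equals $\mathbb E[S\Delta_I]$. Outside $D_s$, the sign $\epsilon_s$ agrees with an $\mathcal F_{s-1}$-measurable sign. Therefore

$$|S|\le2\sum_{s\in I}\big(\mathbf 1_{D_s}+\mathbb P(D_s\mid\mathcal F_{s-1})\big).$$

The events $\{\alpha_s\ne\sigma_s\}$, $s\in I$, are independent, and their probabilities sum to at most $\lambda=(k+2)(\Lambda+1)$. By the exponential Markov inequality, more than $2\lambda+\Lambda$ of them occur with probability at most $e^{-\Lambda}$.

There is at most one first hit. Let $f_s$ be its conditional probability in block $s$ given $\mathcal F_{s-1}$. Since $(1-f)e^f\le1$, the process

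$$\mathbf 1\{\text{no hit up to block }s\}\exp\Big(\sum_{j\le s}f_j\Big)$$

is a supermartingale. If $\sum_sf_s>\Lambda+1$, then no hit has occurred when the partial sum first exceeds $\Lambda$, because a later term is positive. By the maximal inequality, this has probability at most $e^{-\Lambda}$.

It follows that $|S|\le K_k\Lambda$ outside an event of probability at most $2e^{-\Lambda}$. Since always $|S|\le2r$ and $|\Delta_I|\le1$, Equation SI.1 follows.

*Removing one lineage.* Fix a parity. Call $I_j$ *live* if $j$ has this parity and $1<j<J-1$, and *frozen* otherwise. Let $\mathcal G$ be generated by the frozen blocks, and put $M_s'=\mathbb E[Z\mid\mathcal G\vee\mathcal F_s]$. Let $\Delta'_I$ be the net change of $M'$ across $I$. For a live interval $I$ ending at $s$, independence of the blocks gives $\Delta_I=\mathbb E[\Delta_I'\mid\mathcal F_s]$. Thus $\mathbb E|\Delta_I|\le\mathbb E|\Delta_I'|$.

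Outside a $\mathcal G$-measurable event of probability at most $re^{-\Lambda}$, every frozen neighbor of a live interval contains a non-bijective map. Condition on a realization of the frozen blocks with this property. The composite map of each such neighbor then factors as $\iota\circ\phi$, with $\phi:[k]\to[k-1]$ and $\iota:[k-1]\to[k]$. If $X$ enters this frozen interval, then $Y\circ\phi$ leaves it, where $Y=X\circ\iota\in\{0,1\}^{k-1}$.

Consider a live interval with composite map $\alpha$, lying between frozen intervals with factors $(\iota,\phi)$ and $(\iota',\phi')$. The reduced configurations satisfy

$$Y'=Y\circ(\phi\circ\alpha\circ\iota').$$

The map in parentheses acts on $[k-1]$ and has the law of a composition of independent copying maps. Pair it with the set of those $Y$ that produce a hit in this live interval, or in the frozen blocks that follow it before the next live interval. For the last live interval, include all remaining blocks.

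These pairs are independent and form a $(k-1)$-system. Its martingale increments are the $\Delta_I'$, unless a hit precedes all live intervals, in which case every $\Delta'_I$ is zero. Hence

$$\sum_{I\text{ live}}\mathbb E|\Delta_I|\le V(k-1,r)+r^2e^{-\Lambda}.$$

The two parities cover all but at most three intervals, and $4r^2e^{-\Lambda}=1$. Summing Equation SI.1 gives

$$V(k,r)\le K_k\Lambda\,\big(4+2V(k-1,r)\big)+1.$$

Induction on $k$ completes the proof. ∎

## SI.2 Neutral drift on an arbitrary sequence of networks

In this section and the next, $\mu=0$, and the sequence of networks is fixed and arbitrary. Put $m=N-2$. Call functions $g_0,\dots,g_n$ *admissible* if they take values in $[0,1]$ and satisfy $g_t\ge A_tg_{t+1}$.

**Lemma 3.** *For admissible functions and any initial configuration,*

$$\mathbb E_0\sum_{t<n}\Gamma_tg_{t+1}(X_t)\le K\log^m(2n).$$

*Proof.* Dividing by two, we may assume that $g_t\le1/2$. Define $a_t(x)\in[0,1]$ by

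$$g_t=a_t+(1-a_t)A_tg_{t+1},\qquad a_n=g_n.$$

Take independent uniform variables $\xi_t$ on $[0,1]$, and let $\zeta$ be the first time $t$ with $\xi_t<a_t(X_t)$. By backward induction, $g_t(x)$ is the probability that $\zeta\le n$ for a process started from $x$ at time $t$.

Condition on all the $\xi_t$ and on all the nodes $i_t$ chosen for updating. Each step is then a copying map, since only the parent of $i_t$ is random. Give step $t$ the hit set $\{x:\xi_t<a_t(x)\}$, and add a final block with the identity map for $t=n$. This is an $N$-system with $Z=\mathbf 1\{\zeta\le n\}$.

Take the martingale increment of this system at step $t$, and average it over the $\xi_s$ and $i_s$ with $s>t$. Averaging cannot increase its mean absolute value. On $\{\zeta>t\}$, the result is

$$g_{t+1}(X_{t+1})-\mathbb E_0[g_{t+1}(X_{t+1})\mid X_t,i_t].$$

Given $X_t$ and $\zeta>t$, this has mean absolute value $2\Gamma_tg_{t+1}(X_t)$. Consequently,

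$$\mathbb E_0\sum_{t<\min(\zeta,n)}\Gamma_tg_{t+1}(X_t)\le\tfrac12V(N,n+1).$$

The same bound holds from any starting time and configuration.

Let $G$ be the largest expected sum without stopping at $\zeta$, over all starting times and configurations. Restarting at $\zeta$ and using $\mathbb P(\zeta\le n)\le1/2$, we obtain $G\le\frac12V(N,n+1)+\frac12G$. Now apply Lemma 2. ∎

When weights are bounded below, the logarithm disappears. The first part of the following proof is a standard argument for products of stochastic matrices with symmetric support [18,19].

**Lemma 4.** *Assume (a), and put $a=w_{\min}/N^2$. From any initial configuration,*

$$\mathbb E_0\sum_{t\ge0}\frac1N\sum_iy_i(1-y_i)\le a^{-2N},$$

*where $y_i$ is evaluated at step $t$ and configuration $X_t$.*

*Proof.* Fix $n$, and write $v(t)=(v_i(t,n))_i$. Then $v(n)$ is uniform and $v(t)=v(t+1)P_t$, where $P_t=(1-1/N)I+p(t)/N$. This stochastic matrix has symmetric support and positive diagonal, and its nonzero entries are at least $a$.

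We claim that $v(t)$ gives mass at least $a^{N-|S|}$ to every nonempty set $S$. This holds at $t=n$, and we argue backward. If no edge leaves $S$ in step $t$, the mass of $S$ is unchanged. Otherwise, choose a neighbor $j\notin S$ of $S$. The mass of $S$ at time $t$ is at least $a$ times the mass of $S\cup\{j\}$ at time $t+1$. This proves the claim, so $v_i(t)\ge a^{N-1}$.

The process $v(t)\cdot X_t$ is a neutral martingale in $[0,1]$. By conditioning on the updated node, its conditional variance in step $t$ is at least $\frac1N\sum_iv_i(t+1)^2y_i(1-y_i)$. The expected sum of these variances is at most one. Let $n\to\infty$. ∎

From now on, $R(n)\ge1$ denotes the bound $K\log^m(2n)$ of Lemma 3. Under (a), Lemma 4 allows us to take $R(n)=a^{-2N}$ instead.

## SI.3 Effects of selection over a finite time

**Proposition 1.** *Fix an initial configuration, and let $R=R(n)$.*

*(i) If $\kappa\delta R\le1/2$, then admissible functions satisfy $\mathbb E_\delta\sum_{t<n}\Gamma_tg_{t+1}(X_t)\le2R$.*

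*(ii) Let $f$ take values in $[0,1]$. Put $h_t=A_t\cdots A_{n-1}f$, with $h_n=f$, and put $D=\mathbb E_0\sum_{t<n}A_t'h_{t+1}(X_t)$. Then $|D|\le\kappa R$, and for all $\delta\le\delta_0$,*

$$|\mathbb E_\delta f(X_n)-\mathbb E_0f(X_n)|\le2\kappa\delta R,\qquad |\mathbb E_\delta f(X_n)-\mathbb E_0f(X_n)-\delta D|\le K\delta^2R^2.$$

*Proof.* (i) Let $G\le n$ be the supremum of the expected sum over all admissible functions. Given admissible $g$, set

$$\Phi_t(x)=\mathbb E_0\Big[\sum_{t\le s<n}\Gamma_sg_{s+1}(X_s)\,\Big|\,X_t=x\Big].$$

By Section SI.2, the functions $\Phi_t/R$ are admissible. Equations 8 and 9, applied to $\Phi$, give $G\le R+\kappa\delta RG$. Hence $G\le2R$.

(ii) The functions $h_t$ are admissible, so $|D|\le\kappa R$. If $\kappa\delta R>1/2$, the other two bounds follow from $0\le f\le1$. Otherwise, Equations 8 and 9 and part (i) give the first bound, as well as

$$\Big|\mathbb E_\delta f(X_n)-\mathbb E_0f(X_n)-\delta\,\mathbb E_\delta\sum_{t<n}A_t'h_{t+1}(X_t)\Big|\le2\kappa\delta^2R.$$

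Let $\psi_t$ be the positive or the negative part of $A_t'h_{t+1}$. The neutral expected remaining sums of $\psi$, divided by $\kappa R$, are admissible. Equations 8 and 9 and part (i) then show that the expectations of $\sum_t\psi_t(X_t)$ under $\mathbb E_\delta$ and $\mathbb E_0$ differ by at most $2\kappa^2\delta R^2$. The total error is thus at most $2\kappa\delta^2R+4\kappa^2\delta^2R^2$. ∎

## SI.4 Fixation probabilities

We now prove Theorem 1. In this section, expectations include the average over $\omega$ and over the position of the mutant.

### SI.4.1 Calculating the first-order term

Under neutral drift, the population at time $n$ lacks a common ancestor at time $0$ with probability at most $N\,\mathbb P(T>n)$, which tends to zero. By stationarity, some lineage almost surely takes over from every starting time. Thus

$$\hat h_t(x)=\sum_i\pi_i(t)x_i$$

is the neutral probability that $C$ fixes, given $\omega$, and $\hat h_t=A_t\hat h_{t+1}$.

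The times $\tau_{jk}$ are almost surely finite. Indeed, let $c_n(\omega)$ be the probability that all lineages from time $0$ meet within $n$ backward steps. Since $\mathbb Ec_n\to1$, almost surely $c_n>0$ for some $n$. By Birkhoff's theorem, the averages of $c_n$ over successive backward shifts by $n$ steps have a positive limit almost surely on $\{c_n>0\}$. Given $\omega$, the meeting time therefore has an exponential tail.

**Lemma 5.** *If $\sum_{t\ge0}\mathbb E_0\Gamma_t\hat h_{t+1}(X_t)<\infty$, then Equation 3 converges absolutely. Moreover, for either type of initial mutant,*

$$\sum_{t\ge0}\mathbb E_0A_t'\hat h_{t+1}(X_t)=\frac1N(b\mathcal B_0-c\,\mathcal C_0).$$

*Proof.* Given $\omega$, every node at time $t$ has the mutant type with probability $1/N$. So Equation 10 applies, with $d_{jk}$ equal to $2/N$ times the probability that the lineages of $j$ and $k$ have not met by time $0$.

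In the term of index $t$, shift time by $-t$, which preserves the expectation. The shifted probabilities of not meeting sum over $t\ge0$ to $N\tau_{jk}(0)$. Hence

$$\sum_{t\ge0}\mathbb E_0\Gamma_t\hat h_{t+1}(X_t)=\frac1N\,\mathbb E\sum_{i,j,k}\pi_i(1)p_{ij}p_{ik}\tau_{jk}.$$

Since $|d_{jl}-d_{kl}|\le d_{jk}$, a constant multiple of this finite series dominates the series formed from the first line of Equation 10. Fubini's theorem gives both assertions. ∎

### SI.4.2 Weights bounded below

Assume (a). Apply Proposition 1(ii) to $f=\mathbf 1\{\text{all }C\}$, average over $\omega$ and the initial position, and let $n\to\infty$. The error bound is independent of $n$. We have $\mathbb E_\delta f(X_n)\to\rho_C$ and $\mathbb E_0f(X_n)\to1/N$.

For each $t$, $h_t\to\hat h_t$ almost surely. By Equation 8 and Lemma 4, dominated convergence applies to $D$, and the hypothesis of Lemma 5 holds. This proves the result for $\rho_C$. For $\rho_D$, use $f=\mathbf 1\{\text{all }D\}$. Then $h_t\to1-\hat h_t$, which reverses the sign. ∎

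### SI.4.3 General weights

Assume (b). Put $n_0=0$ and $n_j=2^{2^j}$ for $j\ge1$. Choose $K$ so that $R_j:=K2^{jm}\ge R(n_{j+1})$ for all $j$. Let $z_j$ be the probability that both types are present at time $n_j$ under intensity $\delta$, and let $z_j^\circ=\mathbb P(T>n_j)$. Hypothesis (b) gives

$$\sum_jR_jz_j^\circ<\infty. \tag{SI.2}$$

Applying Lemma 3 on each interval $[n_j,n_{j+1})$ bounds the series in the hypothesis of Lemma 5 by this sum. So Lemma 5 applies.

Fix $0<\eta\le1/2$. Let $J=J(\delta)$ be the least index with $\kappa\delta R_J>\eta$. Then $J\to\infty$ as $\delta\to0$, and

$$\sum_{j<J}\kappa\delta R_j\le2\eta,\qquad z_J^\circ\le\frac{\kappa\delta}{\eta}R_Jz_J^\circ=o(\delta). \tag{SI.3}$$

For $j<J$ and admissible functions, which may depend on $\omega$, Proposition 1(i) gives

$$\mathbb E_\delta\sum_{n_j\le t<n_{j+1}}\Gamma_tg_{t+1}(X_t)\le2R_jz_j. \tag{SI.4}$$

We first control survival under selection. Put $S_j=\sum_{i<j}R_iz_i$. Apply Equation 9 to the neutral probability that both types are present at time $n_j$. With Equations 8 and SI.4, this gives $z_j\le z_j^\circ+2\kappa\delta S_j$ for $j\le J$. Therefore

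$$S_{j+1}\le(1+2\kappa\delta R_j)S_j+R_jz_j^\circ .$$

By Equation SI.3, $S_J\le S:=e^2\sum_jR_jz_j^\circ$. It follows that, for any $I<J$,

$$\sum_{I\le j<J}R_jz_j\le\sum_{j\ge I}R_jz_j^\circ+4\eta S. \tag{SI.5}$$

Now let $f^-=\mathbf 1\{\text{all }C\}$ and $f^+=\mathbf 1\{\text{not all }D\}$. Then

$$\mathbb E_\delta f^-(X_{n_J})\le\rho_C\le\mathbb E_\delta f^+(X_{n_J}).$$

By Equation SI.3, both neutral expectations equal $1/N+o(\delta)$. With $h_t^\pm=A_t\cdots A_{n_J-1}f^\pm$, Equation 9 gives

$$\frac{\mathbb E_\delta f^\pm(X_{n_J})-\mathbb E_0f^\pm(X_{n_J})}\delta=\sum_{t<n_J}\mathbb E_\delta\frac{A_t^\delta-A_t}\delta h_{t+1}^\pm(X_t).$$

Fix $I$ and let $\delta\to0$. For each $t$ we have $h_t^\pm\to\hat h_t$ almost surely. By bounded convergence, the sum of the terms with $t<n_I$ tends to $\sum_{t<n_I}\mathbb E_0A_t'\hat h_{t+1}(X_t)$. By Equations 8 and SI.4, the remaining terms have total absolute value at most $2\kappa$ times the right side of Equation SI.5.

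Let $I\to\infty$ and $\eta\to0$. Lemma 5 then gives the expansion of $\rho_C$. The same argument with $1-f^\pm$ gives that of $\rho_D$. This completes the proof of Theorem 1. ∎

## SI.5 An amplifying network process

We now prove Theorem 2. Assume $b>c>0$, and put $\theta=\delta(b-c)\le1$.

For distinct nodes $s$ and $v$, let $\langle s\to v\rangle$ be the network with

$$w_{ii}=1\ \ (i\ne v),\qquad w_{vv}=w_{vs}=w_{sv}=\varepsilon,$$

and no other edges. Its payoffs satisfy $u_s=(b-c)x_s+O(\varepsilon)$ and $u_v=O(\varepsilon)$. A step on this network differs by $O(\varepsilon)$ in total variation from the following *ideal step*. Only $v$ can change. If its type differs from that of $s$, it adopts the type of $s$ with probability

$$p_0^+=\frac{1+\theta}{N(2+\theta)}\quad\text{if }s\text{ cooperates},\qquad p_0^-=\frac1{2N}\quad\text{if }s\text{ defects}.$$

**Lemma 6.** *For all sufficiently small $\delta>0$, there is a schedule of $n\le\exp(K\delta^{-1/m})$ such networks, with $\varepsilon=n^{-2}$, having two properties.*

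*(i) At intensity $\delta$, a uniformly placed cooperator fixes by the end with probability at least $\frac1N(1+\frac1{15})$.*

*(ii) At every intensity in $[0,\delta_0]$ and from every configuration, the population is monomorphic at the end with probability at least $1/2$.*

*Proof.* We first work with ideal steps, and we also allow one node to be copied exactly onto another.

A *gate* of depth $d$ from $s$ to $v$ is a schedule that changes only $v$ and $d$ auxiliary nodes, and that acts as follows whatever the types of the auxiliary nodes. If $s$ and $v$ agree, they still agree at the end. Otherwise, $v$ adopts the type of $s$ with probability $1-e^{-\lambda_d^\pm}$, with the sign $+$ when $s$ cooperates. Call $\gamma_d=\lambda_d^+-\lambda_d^-$ the *gap*. One ideal step is a gate of depth $0$, with

$$\frac1{2N}\le\lambda_0^-\le\lambda_0^+\le2,\qquad\gamma_0\ge p_0^+-p_0^-\ge\frac\theta{6N}.$$

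Let $k=\max\{N,\lceil2(3N/\theta)^{1/m}\rceil\}$. Suppose that a gate of depth $d<m$ satisfies $1/(2N)\le\lambda_d^-\le\lambda_d^+\le2$. Take a new auxiliary node $z$, and repeat the following round $J$ times.

1. Copy $s$ onto $z$.
2. Apply the depth-$d$ gate from $v$ to $z$ a total of $k$ times, using auxiliary nodes other than $s$, $v$ and $z$.
3. Copy $z$ onto $v$.

When $s$ and $v$ disagree, a round converts $v$ exactly when $z$ resists all $k$ gates. We thus obtain a gate of depth $d+1$ with

$$\lambda_{d+1}^\pm=-J\log\big(1-e^{-k\lambda_d^\mp}\big).$$

Since $1/2\le k\lambda_d^-\le2k$, each round contributes between $e^{-2k}$ and $1$ to $\lambda_{d+1}^+$. We can therefore choose $J\le\lceil e^{2k}\rceil$ so that $1\le\lambda_{d+1}^+\le2$.

The function $-\log(1-x)/x$ is increasing, so $\lambda_{d+1}^-\le e^{-k\gamma_d}\lambda_{d+1}^+$. Hence

$$\gamma_{d+1}\ge1-e^{-k\gamma_d}\ge\tfrac12\min(k\gamma_d,1).$$

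Stop if the new gap is at least $1/2$. Otherwise $\lambda_{d+1}^->1/2$ and $\gamma_{d+1}\ge k\gamma_d/2$, and the construction continues. Because $(k/2)^m\gamma_0\ge1/2$, it stops by depth $m$, and so uses at most $N$ nodes. The conversion probabilities of the final gate satisfy

$$p^+-p^-\ge e^{-2}(e^{1/2}-1)>\tfrac1{12}.$$

Apply this gate from node $1$ to node $2$, and then copy node $2$ onto every other node. A single cooperator fixes with probability $p^+$ from node $1$ and with probability $1-p^-$ from node $2$. Its mean fixation probability therefore exceeds $\frac1N(1+\frac1{12})$.

The schedule has at most $e^{Kk}$ operations. Replace each exact copy by $k^2$ ideal steps. At any intensity, each such copy fails with probability at most $e^{-k^2/(2N)}$, so the total error tends to zero as $k\to\infty$. The resulting length satisfies $k^2\le n\le e^{Kk}$. Replacing ideal steps by actual steps with $\varepsilon=n^{-2}$ adds an error $O(1/n)$. Both properties follow. ∎

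In particular, the exponent $m$ in the first bound of Proposition 1(ii) cannot be lowered.

*Proof of Theorem 2.* For all large $j$, take the schedule of Lemma 6 for $\delta_j=2^{-j}$, and let $\ell_j$ be its length. An *episode* of type $j$ consists of $\ell_j$ steps on the empty network, followed by this schedule.

Let $(\varpi_j)$ be the probability distribution proportional to $j2^{-j}$ on these indices. Concatenate independent episodes whose types have probabilities proportional to $\varpi_j/\ell_j$. Their mean length is finite, so this renewal process has a stationary ergodic version. In that version, the episode containing step $0$ has type $j$ with probability $\varpi_j$, and step $0$ is uniformly placed within it.

By Lemma 6(ii) and Wald's identity, $T$ is at most the length of this first episode plus a variable with finite mean. Moreover, $\log\ell_j\le K2^{j/m}$, and $\sum_j\varpi_j2^{jr/m}<\infty$ for $r<m$. This proves the moment assertion.

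Next we check that selection never works appreciably against cooperators. On $\langle s\to v\rangle$, Equation 7 gives $y_i^\delta-y_i\ge-K\delta\varepsilon$ for every $i$:

- For $i=v$, a cooperating competitor has a payoff at least that of a defecting competitor minus $K\varepsilon$.
- For $i=s$, we have $y_s(1-y_s)\le\varepsilon$.
- For every other node, the difference is zero.

Thus the conditional drifts of $\hat h_t(X_t)$ sum to at least $-K\delta$ over any episode, and they vanish after absorption. By Lemma 6(ii), the expected number of episodes entered before absorption is at most three. Hence, given $\omega$, a cooperator fixes with probability at least $1/N-K\delta$.

With probability $\varpi_j/2$, step $0$ lies in the empty half of an episode of type $j$, and Lemma 6(i) applies. At $\delta=\delta_j$ we therefore have

$$\rho_C-\frac1N\ge\frac{\varpi_j}{30N}-K\delta_j .$$

Since $\varpi_j/\delta_j\to\infty$, the theorem follows. ∎

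## SI.6 Mutation-selection equilibrium

*Proof of Theorem 3.* Fix $\omega$. In any $N$ consecutive steps, every node mutates with probability $N!(\mu/N)^N>0$. So the law at any fixed time has a limit as the starting time tends to $-\infty$, and this limit is independent of the starting configuration. It defines the equilibrium.

Put $\ell=\lceil(N/\mu)\log(2N)\rceil$ and $R=R(\ell)$. Then $R\le K\log^m(2/\mu)$ in general, and $R\le K$ under (a). Let $Q_r^\delta$ be the transition matrix, including mutation, from time $r\ell$ to time $(r+1)\ell$.

Under neutral drift, all $N$ backward lineages encounter a mutation within $\ell$ steps with probability at least $1-N(1-\mu/N)^\ell\ge1/2$. Hence $Q_r^0$ contracts signed measures of total mass zero by a factor $1/2$ in total variation.

To expand $Q_r^\delta$, condition on the times, sites and outcomes of the mutations. Their law does not depend on $\delta$. If there are $\mathcal N$ mutations, the conditional matrix is a product of $\mathcal N+1$ mutation-free transition matrices, separated by stochastic matrices that do not depend on $\delta$.

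Apply Proposition 1(ii) to each mutation-free factor, and telescope the product. This multiplies the first-order bounds by at most $K(\mathcal N+1)$ and the second-order bound by at most $K(\mathcal N+1)^2$. Since $\mathcal N$ is binomial with mean $\ell\mu\le K$, averaging gives

$$\|Q_r^\delta-Q_r^0\|\le K\delta R,\qquad\|Q_r'\|\le KR,\qquad\|Q_r^\delta-Q_r^0-\delta Q_r'\|\le K\delta^2R^2.$$

Here $Q_r'$ is the derivative at zero, and the norm is the maximum absolute row sum.

The equilibrium laws $\nu_r^\delta$ at times $r\ell$ satisfy

$$\nu_0^\delta-\nu_0^0=\sum_{r<0}\nu_r^\delta\,(Q_r^\delta-Q_r^0)\,Q_{r+1}^0\cdots Q_{-1}^0 .$$

By contraction, this difference has norm at most $K\delta R$. The same holds at every time $r\ell$. Replacing $\nu_r^\delta(Q_r^\delta-Q_r^0)$ by $\delta\nu_r^0Q_r'$ in the series therefore incurs an error of at most $K\delta^2R^2$.

The neutral mean frequency is $1/2$. Expanding each $Q'_r$ by the product rule, we find that the mean frequency at time $0$, given $\omega$, is

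$$\frac12+\delta(1-\mu)\sum_{t<0}\mathbb E_0A_t'h_{t+1}(X_t)+O(\delta^2R^2),\qquad h_t(x)=\text{const}+\sum_iv_i(t,0)x_i.$$

In the neutral equilibrium, every coordinate has mean $1/2$. Two distinct lineages encounter a mutation with probability $2\mu/N$ per step, so they do so before coalescing with probability $2\mu\tau_{jk}(t)$. In that event their types are independent and uniform, and otherwise their types agree. Thus Equation 10 applies with $d_{jk}=\mu\tau_{jk}(t)$.

Average over $\omega$, shift step $t$ to step $0$, and use $\sum_{s\ge1}v_i(1,s)=N\pi_i(1)/\mu$. All sums converge absolutely, because $\sum_iv_i(1,s)=(1-\mu/N)^{s-1}$. The coefficient of $\delta$ becomes $\frac{1-\mu}2(b\mathcal B_\mu-c\,\mathcal C_\mu)$, which proves Equation 6. ∎
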